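# Bethe-Kikuchi Principles and Belief Diffusions: a Proof by Orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Peltre's correspondence theorems, which relate the Bethe-Kikuchi max-entropy principle (A), variational free energy principle (B) and equilibrium free energy principle (C) to stationary states of belief diffusions. The Bethe-Kikuchi coefficients define a symmetric bilinear form, for which the orthogonal of the consistent densities is the space of gauge transformations. Principles A and B follow from this relation, and C follows by taking orthogonals once more. Neither interaction decompositions nor Möbius functions are needed. One clause on adiabatic fixed points is false as originally worded, and is proved under the restriction implicit in its original argument. The same form yields the polynomial description of singular beliefs.

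## I. INTRODUCTION

The Gibbs state of a finite system maximizes entropy at fixed mean energy, minimizes variational free energy at fixed temperature, and is the gradient of equilibrium free energy [2]. Each description comes from differentiating once. Bethe-Kikuchi approximations [3] replace these functionals by sums over the regions $a$ of a hypergraph, weighted by integers $c_a$. The weights may vanish, so they cannot be divided out of the stationarity equations.

Peltre [1] showed that the three local principles nevertheless lead to one problem: finding potentials with consistent beliefs and a prescribed total energy, the latter up to scale for principle A. These potentials are the equilibria of diffusions which extend generalized belief propagation (GBP). When some weights vanish, principle C has extra solutions, and they retract onto the consistent ones.

We reprove these theorems by leaving the weights inside the pairing of densities with observables. The three functionals then have the same differentials as their exact counterparts, and only one orthogonal subspace has to be computed. The extra solutions of C come from the radical of the pairing.

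### *A. Related work*

The correspondence for principle B is due to Yedidia, Freeman and Weiss [4]. Peltre gave a proof allowing zero weights in [5], and added A and C in [6, 1]. His argument starts from the interaction decomposition theorem of Kellerer and Matúš [7, 8]. From it he derives a Gauss theorem on total energies, then a lemma comparing multiplication by $c$ with Möbius inversion. That lemma is applied to A and B, and together with its adjoint to C.

The shortest earlier route to B that we know is Sergeant-Perthuis's criticality criterion on finite posets [9, Theorem 2.1]. It uses Möbius inversion and a dual exact sequence, and already avoids interaction decompositions. Our argument for B alone is a close relative of his. His criterion concerns optimization over consistent fields, however, and gives neither C nor the Gauss theorem.

Principle C was introduced for factor graphs by Werner [10], who treats it in coordinates and leaves the cluster variation method aside. He also makes explicit the duality between marginal constraints and the reparameterizations that we call transfers, which he attributes to Shlezinger. For cluster approximations, Domínguez et al. [11, Appendix B] deduce consistency from stationarity in the messages by induction on regions.

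Two ingredients below are classical. Identity (5) is the exactness of the region-based mean energy [4], see also [6, eq. (10)]. Freezing variables at a reference configuration is a device familiar from proofs of the Hammersley-Clifford theorem [12]. Our contribution is to derive all three theorems from one orthogonality lemma, whose short proof includes the Gauss theorem.

### *B. Methods and Results*

Only calculus and finite-dimensional linear algebra are assumed. No result of the works above is used without proof.

- **II. Local Variational Principles** states problems A, B and C.
- **III. The Bethe-Kikuchi Pairing** proves the orthogonality lemma. It replaces the interaction decomposition, the Gauss theorem and both forms of the Möbius lemma in [1].
- **IV. Belief Diffusions** describes stationary states, and the exception mentioned in the abstract.
- **V. Equilibria** proves the three correspondence theorems of [1, §VI.A], then the theorem on singular beliefs of [1, §VI.B].

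The loop expansion for binary graphs in [1] is a separate computation and is not revisited.

### *C. Notations*

We mostly keep the notations of [1]. Let $\Omega$ be a finite set of variables, each with a finite non-empty state space $E_i$, and let $E_a=\prod_{i\in a}E_i$. Fix a non-empty family $K$ of subsets of $\Omega$, called *regions*, which is **closed under intersection**. In particular $K$ has a least region. The symbol $\subset$ denotes strict inclusion. A function on $E_b$ is also viewed as a function on $E_a$ when $b\subseteq a$.

*Fields* and *fluxes* are respectively the elements of
$$C_0=\prod_{a\in K}\mathbb R^{E_a},\qquad C_1=\prod_{a\supset b}\mathbb R^{E_b}.$$
Densities and observables are both treated as fields. Products, quotients and logarithms of fields are taken pointwise. The Euclidean product is
$$\langle q,v\rangle=\sum_a\langle q_a,v_a\rangle,\qquad \langle q_a,v_a\rangle=\sum_{x\in E_a}q_a(x)v_a(x).$$
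The *mass* of $q_a$ is $\langle q_a,1\rangle$. We write $R_0$ for the fields that are constant on each region, and $\mathbf 1\in R_0$ for the field equal to $1$ everywhere.

Writing $\pi_*^{a\to b}$ for marginalization, define
$$(\zeta v)_a=\sum_{b\subseteq a}v_b,\qquad (dq)_{a\to b}=q_b-\pi_*^{a\to b}q_a,\qquad (\delta\varphi)_b=\sum_{a\supset b}\varphi_{a\to b}-\sum_{b'\subset b}\varphi_{b\to b'}.$$
The map $\zeta$ sends *potentials* to *local hamiltonians*. It is unitriangular, hence invertible.

For $b\subset a$, the *transfer* of $g\in\mathbb R^{E_b}$ from $a$ to $b$ is the field equal to $-g$ on $a$, to $g$ on $b$, and to $0$ elsewhere. Transfers span $\delta C_1$. We let $[h]=h+\delta C_1$ and $[\mathbb Rh]=\mathbb Rh+\delta C_1$.

Fields in $Z=\operatorname{Ker}d$ are called *consistent*. *Beliefs* are fields of strictly positive probability densities. They form a set $\Delta_0$, and we let $\Gamma_0=\Delta_0\cap Z$. The Gibbs map $\rho^\beta:C_0\to\Delta_0$ is given by $\rho^\beta(V)_a\propto e^{-\beta V_a}$.

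## II. LOCAL VARIATIONAL PRINCIPLES

The Bethe-Kikuchi coefficients are determined, from the maximal regions downwards, by
$$\sum_{a\supseteq b}c_a=1\quad\text{for all } b\in K.\tag{1}$$
Thus $c_a=1$ when $a$ is maximal, and taking for $b$ the least region gives $\sum_a c_a=1$. We also write $c$ for the operator $(cV)_a=c_aV_a$.

Fix potentials $h\in C_0$ and let $H=\zeta h$. The mean energy, entropy and free energy are
$$\check U(p)=\sum_a c_a\langle p_a,H_a\rangle,\qquad \check S(p)=-\sum_a c_a\langle p_a,\ln p_a\rangle,$$
$$\check F^\beta(V)=-\frac1\beta\sum_a c_a\ln\sum_{x\in E_a}e^{-\beta V_a(x)}.$$

**Problem A.** *Given $\mathcal U\in\mathbb R$, find the critical points of $\check S$ on $\{p\in\Gamma_0:\check U(p)=\mathcal U\}$.*

**Problem B.** *Given $\beta>0$, find the critical points of $\check U-\beta^{-1}\check S$ on $\Gamma_0$.*

**Problem C.** *Given $\beta>0$, find the critical points of $\check F^\beta$ on the set of $V\in C_0$ such that $\sum_a c_aV_a=\sum_a c_aH_a$ as functions on $E_\Omega$.*

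Each constraint set is open in an affine space. A point is critical when the derivative vanishes along every direction of that space.

## III. THE BETHE-KIKUCHI PAIRING

### *A. Mean energy*

**Definition 1.** *The Bethe-Kikuchi pairing is the symmetric bilinear form*
$$(q\,|\,V)=\langle cq,V\rangle=\sum_a c_a\langle q_a,V_a\rangle.$$
*From now on, the word "orthogonal" and the symbol $\perp$ refer to this form.*

The pairing may be indefinite and degenerate. Since $Z^\perp$ is the Euclidean complement of $cZ$, Euclidean biduality gives
$$p\perp Z^\perp\iff cp\in cZ.\tag{2}$$

By definition, a field $q$ is consistent when
$$\langle q_a,g\rangle=\langle q_b,g\rangle\quad\text{for all } b\subseteq a \text{ and } g\in\mathbb R^{E_b}.\tag{3}$$
Take $g=1$ and let $b$ be the least region. As $\sum_a c_a=1$, we get:
$$\text{if } q\in Z,\text{ then every } q_a \text{ has mass } (q\,|\,\mathbf 1).\tag{4}$$
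For $q\in Z$ and $u\in C_0$, equations (3) and (1) also give
$$(q\,|\,\zeta u)=\sum_b\sum_{a\supseteq b}c_a\langle q_a,u_b\rangle=\sum_b\langle q_b,u_b\rangle=\langle q,u\rangle.\tag{5}$$
The point masses at the restrictions of a configuration $x\in E_\Omega$ form a consistent field $\varepsilon^x$, for which (5) reads
$$(\varepsilon^x\,|\,\zeta u)=\sum_a c_a(\zeta u)_a(x)=\sum_a u_a(x).\tag{6}$$

### *B. Orthogonality*

**Lemma 2.** *For $u\in C_0$, the following are equivalent:*

1. *$u\in\delta C_1$;*
2. *$\zeta u\in Z^\perp$;*
3. *$\sum_a u_a=0$ on $E_\Omega$.*

*Proof.* 1 ⇒ 2. If $u$ is a transfer and $q\in Z$, then $\langle q,u\rangle=0$ by (3). Apply (5).

2 ⇒ 3. Apply (6).

3 ⇒ 1. We use induction on $|K|$. If $|K|=1$ then $u=0$. Otherwise choose a maximal region $a$. The family $K'=K\smallsetminus\{a\}$ is closed under intersection, and $a\cap b\in K'$ for every $b\in K'$.

Freeze the variables outside $a$ at arbitrary values. For $b\in K'$, this turns $u_b$ into a function $g_b\in\mathbb R^{E_{a\cap b}}$, and condition 3 becomes
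$$u_a+\sum_{b\in K'}g_b=0.$$
For each $b\in K'$, add to $u$ the transfer of $-g_b$ from $a$ to $a\cap b$. The resulting field vanishes on $a$ and still sums to zero. By induction it is a sum of transfers within $K'$, so $u\in\delta C_1$. ∎

Together with (6), the lemma gives three descriptions of the same affine space:
$$\zeta[h]\;=\;H+Z^\perp\;=\;\Big\{V:\ \sum_a c_aV_a=\sum_a c_aH_a\Big\}.\tag{7}$$

## IV. BELIEF DIFFUSIONS

The following definitions are those of [1, §V].

**Definition 3.** *For $\beta>0$, let*
$$\mathcal M^\beta=\{v\in C_0:\rho^\beta(\zeta v)\in\Gamma_0\}.$$
*A flux functional $\Phi:C_0\to C_1$ is projectively faithful if it vanishes on $\mathcal M^1$, and $\delta\Phi$ vanishes nowhere else. Its isothermal and adiabatic diffusions are the vector fields*
$$X^\beta(v)=\beta^{-1}\,\delta\Phi(\beta v),\qquad Y^{\mathcal U}(\bar v)=\delta\Phi(\bar v)+\psi(\bar v)\,\bar v,$$
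*where $\psi(\bar v)=\mathcal U-\langle\rho^1(\zeta\bar v),h\rangle$.*

As in [1], we assume that a projectively faithful $\Phi$ has been chosen. The appendix checks that the normalized GBP flux is one.

**Proposition 4.** *The zero set of $X^\beta$ is $\mathcal M^\beta$. The field $Y^{\mathcal U}$ vanishes on $\mathcal M^1\cap\{\psi=0\}$, and all its other zeros lie in $\delta C_1\cap\{\psi\neq0\}$.*

*Proof.* The first two claims follow from the definitions, as $v\in\mathcal M^\beta$ means $\beta v\in\mathcal M^1$. Suppose $Y^{\mathcal U}(\bar v)=0$. If $\psi(\bar v)=0$, then $\delta\Phi(\bar v)=0$ and $\bar v\in\mathcal M^1$. Otherwise $\bar v=-\delta\Phi(\bar v)/\psi(\bar v)$ lies in $\delta C_1$. ∎

Such other zeros do occur. Uniform beliefs are consistent, so $Y^{\mathcal U}(0)=0$ for every $\mathcal U$, whereas they meet the energy constraint for only one value of $\mathcal U$. The assertion in [1] that all zeros of $Y^{\mathcal U}$ in $[\mathbb Rh]$ solve problem A therefore needs a restriction. The argument given there [1, §V.B] uses a direct sum $\delta C_1\oplus\mathbb R\bar v$ with $\bar v\neq 0$, so it too assumes $\bar v\notin\delta C_1$. No other part of the theorems is affected.

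## V. EQUILIBRIA

### *A. Correspondence theorems*

**Theorem A.** *Let $\mathcal U\in\mathbb R$. Beliefs $p$ solve problem A if and only if*
$$\langle p,h\rangle=\mathcal U\quad\text{and}\quad p=\rho^1(\zeta\bar v)\ \text{ for some }\ \bar v\in[\mathbb Rh]\cap\mathcal M^1.$$
*These potentials $\bar v$ are exactly the zeros of $Y^{\mathcal U}$ in $[\mathbb Rh]$ at which $\psi=0$. The condition $\psi=0$ is automatic for zeros outside $\delta C_1$.*

**Theorem B.** *Let $\beta>0$. Beliefs $p$ solve problem B if and only if*
$$p=\rho^\beta(\zeta v)\ \text{ for some }\ v\in[h]\cap\mathcal M^\beta.$$
*These potentials $v$ are exactly the zeros of $X^\beta$ in $[h]$.*

The functional $\check F^\beta$ ignores regions of weight zero. Its critical points are accordingly described by the *weakly consistent* potentials
$$\mathcal M_+^\beta=\mathcal M^\beta+\operatorname{Ker}(c\zeta).$$

**Theorem C.** *Let $\beta>0$. Local hamiltonians $V=\zeta w$ solve problem C if and only if*
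$$w\in[h]\cap\mathcal M^\beta_+.$$
*There is a continuous retraction $r^\beta:\mathcal M_+^\beta\to\mathcal M^\beta$ which maps these potentials onto $[h]\cap\mathcal M^\beta$. They form the preimage under $r^\beta$ of the zeros of $X^\beta$ in $[h]$, and equal those zeros when $c$ is invertible.*

Proposition 4 identifies the zeros of both diffusions with the stated intersections. It remains to find the critical points and the retraction.

*Proof of Theorems A and B.* Both sides of each equivalence require $p\in\Gamma_0$, so fix such a $p$. By (4), the tangent space of $\Gamma_0$ is
$$T=\{q\in Z:(q\,|\,\mathbf 1)=0\},\qquad\text{with}\quad Z=T\oplus\mathbb Rp\quad\text{and}\quad R_0\perp T.\tag{8}$$
By (5) we have $\check U(p)=(p\,|\,H)=\langle p,h\rangle$. The derivatives of $\check U$ and $\check S$ along $q\in T$ are $(q\,|\,H)$ and $-(q\,|\ln p)$. Hence $p$ solves problem B if and only if
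$$\ln p+\beta H\ \perp\ T.\tag{9}$$
A linear form on $T$ vanishes on the kernel of $(\,\cdot\,|\,H)$ exactly when it is a multiple of $(\,\cdot\,|\,H)$, even if the latter is zero. Hence $p$ solves problem A if and only if $\langle p,h\rangle=\mathcal U$ and (9) holds for some $\beta\in\mathbb R$.

We claim that, for any real $\beta$, condition (9) is equivalent to $p\in\rho^1(\beta H+Z^\perp)$.

If (9) holds, put $\lambda=(p\,|\ln p+\beta H)$ and $W=\lambda\mathbf 1-\ln p-\beta H$. Then $W$ is orthogonal to $T$ and to $p$, so $W\in Z^\perp$. Moreover $\rho^1(\beta H+W)=p$.

Conversely, if $p=\rho^1(\beta H+W)$ with $W\in Z^\perp$, then $\ln p+\beta H\in-W+R_0$, which is orthogonal to $T$.

Finally $\beta H+Z^\perp=\zeta[\beta h]$ by (7). So (9) says that $p=\rho^1(\zeta\bar v)$ for some $\bar v\in[\beta h]$, and $\bar v\in\mathcal M^1$ because $p$ is consistent. Letting $\beta$ range over $\mathbb R$ gives Theorem A. Setting $v=\bar v/\beta$ gives Theorem B. ∎

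*Proof of Theorem C.* Let $V=\zeta w$ and $p=\rho^\beta(V)$. By (7), the constraint set is $\zeta[h]$ and its direction is $Z^\perp$. The derivative of $\check F^\beta$ at $V$ along $W$ is $(p\,|\,W)$. By (2), $V$ therefore solves problem C if and only if $w\in[h]$ and
$$cp=cq\quad\text{for some } q\in Z.\tag{10}$$
We check that (10) is equivalent to $w\in\mathcal M_+^\beta$.

If $w\in v+\operatorname{Ker}(c\zeta)$ with $v\in\mathcal M^\beta$, then $\zeta w$ and $\zeta v$ agree on the regions of non-zero weight. So (10) holds with $q=\rho^\beta(\zeta v)$.

Conversely, assume (10). Maximal regions have weight $1$, so $q_a=p_a$ on them, and every other $q_b$ is a marginal of one of these. Thus $q$ is unique, belongs to $\Gamma_0$, and depends continuously on $w$. Define $r^\beta(w)$ by
$$\zeta\, r^\beta(w)=V+\beta^{-1}\ln(p/q).\tag{11}$$
The image of (11) under $\rho^\beta$ is $q$, so $r^\beta(w)\in\mathcal M^\beta$. By (10), $\ln(p/q)\in\operatorname{Ker}c$. Hence $w\in\mathcal M_+^\beta$.

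If $w\in\mathcal M^\beta$ then $q=p$, so $r^\beta$ is a retraction. Since $\operatorname{Ker}c\subseteq Z^\perp=\zeta\,\delta C_1$, we always have $r^\beta(w)\in[w]$. The preimage of $[h]\cap\mathcal M^\beta$ is therefore $[h]\cap\mathcal M_+^\beta$. When $c$ is invertible, $\mathcal M_+^\beta=\mathcal M^\beta$. ∎

The map (11) is the retraction defined in [1]. On beliefs it acts by the linear map $p\mapsto q$, which recomputes every region from the maximal ones.

### *B. Singularities*

For $p\in\Gamma_0$, let $\mathcal B_p=\rho^1(-\ln p+\zeta\,\delta C_1)$ be the manifold of beliefs obtained from $p$ by transfers. Following [1], the singular strata are
$$\Sigma^k=\{p\in\Gamma_0:\ \dim(Z\cap \mathrm T_p\mathcal B_p)=k\}.$$

**Theorem D.** *There is a polynomial $\chi(p,\lambda)$, of degree $n=\dim\delta C_1$ in $\lambda$, such that $p\in\Gamma_0$ lies in $\Sigma^k$ if and only if $1$ is a root of multiplicity $k$ of $\chi(p,\cdot)$.*

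*Proof.* The map $\rho^1$ induces a diffeomorphism $C_0/R_0\to\Delta_0$, with inverse $-\ln$. By Lemma 2, $\mathrm T_p\mathcal B_p$ thus consists of the fields $q$ that have zero mass on each region and satisfy $q/p\in Z^\perp+R_0$.

Let $q\in Z$, and note that $(p\,|\,q/p)=(q\,|\,\mathbf 1)$. If $q\in\mathrm T_p\mathcal B_p$, then $q/p$ is orthogonal to $T$ and to $p$, so $q/p\in Z^\perp$ by (8). Conversely, if $q/p\in Z^\perp$, then $(q\,|\,\mathbf 1)=0$ and $q\in\mathrm T_p\mathcal B_p$ by (4). Hence
$$Z\cap\mathrm T_p\mathcal B_p=\{pW:\ W\in Z^\perp,\ d(pW)=0\}.$$

Let $A_p$ be the matrix of $W\mapsto d(pW)$ in fixed bases of $Z^\perp$ and $C_1$. It has $n$ columns and its entries are linear in $p$. Put
$$\chi(p,\lambda)=\det\big((\lambda-1)I_n+A_p^{\mathsf T}A_p\big).$$
The real symmetric matrix $A_p^{\mathsf T}A_p$ is diagonalizable and has the same kernel as $A_p$. The multiplicity of the root $1$ is therefore $\dim\operatorname{Ker}A_p=\dim(Z\cap\mathrm T_p\mathcal B_p)$. ∎

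The polynomial in [1] is built from the linearized diffusion instead. Using a symmetric matrix spares us any comparison of algebraic and geometric multiplicities.

## VI. CONCLUSION

The correspondence theorems come down to the relation $Z^\perp=\zeta\,\delta C_1$. Problems A and B vary beliefs within $Z$, so their multipliers for consistency lie in $Z^\perp$ and are the messages of belief propagation. Problem C varies hamiltonians along $Z^\perp$, so its critical beliefs lie in $Z^{\perp\perp}=Z+\operatorname{Ker}c$. This accounts for the extra solutions of C, and for their absence in A and B.

## APPENDIX: A FAITHFUL FLUX

Faithfulness is a hypothesis of the theorems, so this appendix is not part of their proof. It shows that the hypothesis can be met, using Peltre's monotonicity argument from [1].

With $p=\rho^1(\zeta v)$, the normalized GBP flux is
$$\Phi(v)_{a\to b}=\ln p_b-\ln\pi_*^{a\to b}p_a.$$
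It vanishes on $\mathcal M^1$. Expanding $\delta\Phi(v)$ as a sum of transfers gives
$$\langle p,\delta\Phi(v)\rangle=\sum_{a\supset b}\big\langle\, p_b-\pi_*^{a\to b}p_a,\ \ln p_b-\ln\pi_*^{a\to b}p_a\,\big\rangle.$$
For $s,t>0$ one has $(s-t)(\ln s-\ln t)\ge0$, with equality only when $s=t$. Hence $\delta\Phi(v)=0$ forces $dp=0$, and $\Phi$ is projectively faithful.
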